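\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ddF}{d_{dF}}
\newcommand{\wa}{\mathbf{a}}
\newcommand{\wb}{\mathbf{b}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\tri}{tri}
\DeclareMathOperator{\polylog}{polylog}

\title{Oblivious Embeddings of High-Dimensional Polygonal Curves\\ into One Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the dimension of polygonal curves can be reduced under the continuous Fr\'echet distance. Random linear maps reach logarithmic dimension, while every projection to a line can lose a factor of $\Omega(m)$ on curves with $m$ vertices. We show that one dimension suffices if the map may be nonlinear and may add vertices. We give an oblivious random map from curves of any dimension to univariate time-series whose distortion is polylogarithmic and whose output size is near-linear in $m$. For every fixed dimension it follows that the entire space of curves with $m$ vertices on a polynomial grid embeds, by a single map, into time-series of polynomial size with distortion $O(\log^2 m)$. A second embedding preserves distances up to a prescribed scale $r$ within $\pm\eps r$. For fixed $\eps$, its size is polynomial in $m$ and in the edge lengths relative to $r$. All guarantees also hold when the time-series are compared by the discrete Fr\'echet distance.
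\end{abstract}

\section{Introduction}

A recording from $d$ synchronized sensors is a polygonal curve in $\R^d$, and the Fr\'echet distance compares two recordings while disregarding their speed. Univariate time-series, the case $d=1$, have much more visible structure than general curves, since they are determined by their sequence of extrema. Several results on clustering, searching and distance computation rely on this \cite{DKS16,DP20,BD24}. It is therefore natural to ask whether curves in higher dimension form a richer metric space at all.

Meintrup, Munteanu and Rohde \cite{MMR19} treated the dimension $d$ and the number of vertices $m$ as two separate targets for compression. They projected $n$ curves to $O(\eps^{-2}\log(nm))$ dimensions, with an additive error that was later removed \cite{PR23,ELM26}, and they proved lower bounds for reducing $m$. Here we trade one parameter for the other. We show that a moderate increase in $m$ brings the dimension down to one. As in \cite{MMR19}, the embeddings are \emph{oblivious}: the map is drawn before any curve is seen, and each curve is processed on its own.

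The difficulty is that all coordinates must share one reparameterization. If we write down the coordinates one after another, each of them can be matched at its own speed. Further directions do not help, because there are pairs of curves whose distance drops by a factor of $\Omega(m)$ under \emph{every} projection to a line \cite{DK18}. One can instead list the cells of a random partition in the order in which the curve visits them \cite{DS17}. This keeps the coordinates synchronized, but the list depends discontinuously on the curve, and making all $m$ vertices stay in their cells again costs a factor of $m$.

Our first embedding gives each visit a weight, which measures how much the curve must be perturbed before the visit disappears, splits, or merges with another one. A visit is then written as a short sequence of spikes, scaled by its weight. Ambiguous visits fade out continuously, so the map is Lipschitz. The main work is to show that visits of full weight occur wherever the curve bends. For curves in a ball of radius $\Delta$, distances of at least $1$ and failure probability $\delta$, Theorem~\ref{thm:main} gives
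\[
\text{distortion } O(\Lambda^{5/2}) \quad\text{with}\quad O(m\,\Lambda^5\log^2\Delta)\text{ vertices},\qquad \Lambda=\log\frac{m\log\Delta}{\delta},
\]
independently of $d$. Long edges thus contribute only logarithmic factors.

Our second embedding rests on a different idea. Under the Fr\'echet distance one vertex may be matched to many, so the encoding of a vertex should be close to many consecutive copies of itself. We construct self-similar patterns with this property. They yield an arbitrarily small error at any one scale, which we prove in Theorem~\ref{thm:accurate}.

\medskip\noindent\textbf{Our contributions} We show that univariate time-series are universal for the Fr\'echet distance in the following senses.

1) Curves of any dimension embed obliviously into time-series of near-linear size with polylogarithmic distortion (Theorem~\ref{thm:main}).

2) In fixed dimension, one map of polynomial output size has polylogarithmic distortion on all of the exponentially many curves on a grid (Corollary~\ref{cor:all}).

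3) At a prescribed scale, the error can be made an $\eps$-fraction of that scale, with polynomial output size for fixed $\eps$ and polynomially bounded edge lengths (Theorem~\ref{thm:accurate}, Corollary~\ref{cor:det}).

4) Each of these maps also reduces the continuous Fr\'echet distance in $\R^d$ to the discrete Fr\'echet distance in $\R$.

\subsection{Related work}

\textbf{Dimension reduction for curves} The closest work is by Driemel and Krivo\v{s}ija \cite{DK18}, who study probabilistic embeddings into one-dimensional curves by projection to a random line. They prove distortion $O(cm)$ for the discrete distance of $c$-packed curves in up to five dimensions, as well as the linear lower bound mentioned above. Psarros and Rohde \cite{PR23} obtain distortion $1\pm\eps$ in dimension $O(\eps^{-2}\log(nm))$. Ebbens, Lu and Munteanu \cite{ELM26} simplify and generalize this result, and Munteanu, Russo, Saulpic and Schwiegelshohn \cite{MRSS26} develop terminal embeddings. We are not aware of an earlier oblivious embedding into curves of constant dimension and polynomial complexity with distortion $m^{o(1)}$.

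\smallskip\noindent\textbf{General metric embeddings} Every metric on $N$ points embeds isometrically into $\ell_\infty^N$, and with distortion $O(\log N)$ into $\ell_\infty^{O(\log^2N)}$ \cite{Bou85,Mat96}. Bounded subsets of $\ell_\infty^k$ in turn embed into time-series, cf.~\cite{IM04}. This settles the case of a small set of curves that is known in advance, so obliviousness is the essential requirement in our results. For the set of all curves on a grid we have $\log N=\Omega(m)$, and these two general bounds give exponential size or distortion at least linear in $m$.

\smallskip\noindent\textbf{Computing the Fr\'echet distance} Buchin, Ophelders and Speckmann \cite{BOS19} show that conditional quadratic lower bounds hold already in one dimension. Their reduction starts from Orthogonal Vectors and does not give an embedding of curves. Huang, Wang and Zhang \cite{HWZ26} recently gave a constant-factor approximation in time $O(m^{1+\eps})$ for fixed dimension. Our results concern the metric and do not improve the time for comparing two curves.

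\smallskip\noindent\textbf{Techniques} Sequences of visited cells are used for hashing by Driemel and Silvestri \cite{DS17}. Our cells are a variant of random ball partitions \cite{CCGGP98,AI06}. Our treatment of robust extrema is in the spirit of signatures \cite{DKS16} and of the stability of persistence diagrams \cite{CEH07}, and Lemma~\ref{lem:full} uses the halving argument behind heavy path decompositions \cite{ST83}. Lemma~\ref{lem:fold} combines the standard Gaussian embedding into $\ell_\infty$ with random periodic features as in \cite{RR07}.

\section{Dimension Reduction to the Line}\label{sec:line}

The proofs for this section and the next are collected in Appendix~\ref{sec:proofs}. Logarithms are binary, and $\|\cdot\|$ is the Euclidean norm.

\begin{definition}[curves and distances]
A polygonal curve is a continuous map $\tau\colon[0,1]\to\R^d$ that traverses, in order, the segments between consecutive points of a finite sequence of vertices. Repeated and collinear vertices are allowed. For $d=1$ we call $\tau$ a time-series. The Fr\'echet distance is
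\[ d_F(\tau,\sigma)=\inf_h\max_t\|\tau(t)-\sigma(h(t))\|, \]
where $h$ ranges over the increasing homeomorphisms of $[0,1]$. A traversal is a sequence of vertex pairs that leads from the two first vertices to the two last ones, advancing by one vertex on one or both curves in each step. The discrete Fr\'echet distance $\ddF$ is the minimum over all traversals of the largest distance within a pair.
\end{definition}

We use three standard facts \cite{AG95,EM94}. If two curves are cut into equally many consecutive pieces, their distance is at most the largest distance between corresponding pieces. The distance of two segments is the larger of the two endpoint distances. Finally, $d_F\le\ddF\le d_F+\alpha$ if no edge is longer than $\alpha$.

All time-series that we construct have the following form.

\begin{definition}[words and spike trains]
A word is a finite sequence $\wa=(a_1,\dots,a_k)$ of non-negative reals. Its spike train $S(\wa)$ is the time-series with vertices $0,a_1,0,\dots,0,a_k,0$. An alignment of two sequences is an order-preserving bijection between a subset of the positions of one and a subset of the positions of the other. For words, $d_0(\wa,\wb)$ is the least $\eta\ge0$ such that in some alignment paired entries differ by at most $\eta$ and unpaired entries are at most $\eta$. The join of a list of words with entries in $[0,C]$ is their concatenation with the entry $3C$ inserted between consecutive words.
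\end{definition}

\begin{lemma}\label{lem:words}
Let $\wa,\wb$ be words.
\begin{enumerate}
\item[(a)] If $d_F(S(\wa),S(\wb))<\eta$, there is an alignment in which paired entries differ by less than $\eta$ and unpaired entries are at most $2\eta$.
\item[(b)] $\frac12 d_0(\wa,\wb)\le d_F(S(\wa),S(\wb))\le\ddF(S(\wa),S(\wb))\le d_0(\wa,\wb)$.
\item[(c)] If $\wa$ and $\wb$ are the joins of $\wa_1,\dots,\wa_k$ and $\wb_1,\dots,\wb_k$ for the same $C>0$, then $d_0(\wa,\wb)=\max_i d_0(\wa_i,\wb_i)$.
\end{enumerate}
\end{lemma}

We cannot afford to describe a long edge along its whole length. Describing only its vertices is not enough either, since a nearby curve may have its vertices in entirely different places. We therefore select the relevant parts of a curve by a rule that is stable under perturbation. It keeps the places where the curve crosses a dyadic hyperplane transversally and bends within the surrounding dyadic slab.

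\begin{definition}[bend and relevance]\label{def:relevance}
The bend $\beta_\tau(I)$ of a closed interval $I\subseteq[0,1]$ is the maximum of $\dist(\tau(u),\overline{\tau(s)\tau(t)})$ over $s\le u\le t$ in $I$. The relevance $w_\tau(t)$ is the supremum of
\[
\min\Big\{1,\ \ \beta_\tau(I),\ \ 2-|\tau_j(t)-k|,\ \ 2^\ell-\max_{s\in I}|\tau_j(s)-k|,\ \ 5-\max_{s\in I}\Big(\tfrac{\|\tau(s)-\tau(t)\|}{\sqrt d}-|\tau_j(s)-\tau_j(t)|\Big)\Big\}
\]
over all closed intervals $I\ni t$, coordinates $j\in\{1,\dots,d\}$, integers $\ell\ge0$ and $k\in2^\ell\Z$.
\end{definition}

\begin{lemma}\label{lem:relevance}
We have $0\le w_\tau\le1$, and the following hold.
\begin{enumerate}
\item[(a)] The subcurve $\tau|_I$ is within Fr\'echet distance $2\beta_\tau(I)$ of its chord, the segment joining its endpoints.
\item[(b)] If $\|\tau(t)-\sigma(t)\|\le\eta$ for all $t$, then $|w_\tau(t)-w_\sigma(t)|\le4\eta$ for all $t$.
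\item[(c)] If $\tau$ stays within distance $\eta$ of $\tau(t)$ between $t$ and $t'$, then $w_\tau(t')\ge w_\tau(t)-2\eta$.
\item[(d)] If $\beta_\tau(I)\ge1$, then $w_\tau(t)=1$ for some $t\in I$.
\item[(e)] If $\tau$ has at most $m$ vertices and edges of length at most $\Delta$, where $\Delta\ge2$, then $\{w_\tau>0\}$ is covered by $O(md\log\Delta)$ intervals of arc length $O(\sqrt d)$ each.
\end{enumerate}
\end{lemma}

Next we turn a continuous signal into a discrete list of weighted events. The signal will be the depth of the curve inside a cell. An event is a period during which the signal stays above a lower threshold and at some time exceeds an upper one. It has large weight if every other high value of the signal is either clearly connected to it or clearly separated from it.

\begin{definition}[marks]\label{def:marks}
Fix an integer $q\ge1$, and let $A=2q+2$ and $H=2A$. A level $j\in\{1,\dots,q\}$ determines thresholds $\theta^\pm=A\pm(2j+1)$. For a continuous $x\colon[0,1]\to[0,\infty)$, let $\underline x(s,t)$ be the minimum of $x$ between $s$ and $t$, and put
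\[
\mu_x(t)=\min\Big\{1,\ \ x(t)-\theta^+,\ \ \min_{s\in[0,1]}\max\big\{\theta^+-x(s),\ |\underline x(s,t)-\theta^-|\big\}\Big\}.
\]
A mark of $x$ at level $j$ is a connected component $V$ of $\{x>\theta^-\}$ whose weight $\mu(V)=\sup_{t\in V}\mu_x(t)$ is positive. It is full if $\mu(V)=1$.
\end{definition}

\begin{lemma}\label{lem:stable}
Suppose that $|x(t)-x'(t)|\le\eta$ for all $t$. At every level there is a partial bijection between the marks of $x$ and those of $x'$ such that paired marks intersect, their weights differ by at most $\eta$, and unpaired marks have weight at most $\eta$.
\end{lemma}

A signal may be ambiguous at any given level. Being ambiguous at many levels, however, takes exponentially many oscillations. For $1\le i\le q+1$, call a component of $\{x>A-2i\}$ an \emph{$i$-peak} if $x$ takes a value of at least $A+2i$ on it.

\begin{lemma}\label{lem:full}
Let $U$ be a component of $\{x>0\}$ on which $x$ reaches $H$. If $U$ contains at most $2^{q/2}$ many $1$-peaks, then $U$ contains a full mark for at least half of the levels.
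\end{lemma}

We now combine these parts at a single scale. Given $m,\Delta\ge2$, $d\ge1$ and $\delta\in(0,1/2]$, let $q$ be the least positive integer with $2^{q/2}\ge16md(q+1)$, so that $H=O(\log(md))$. For a sufficiently large absolute constant $C_0$, set
\begin{equation}\label{eq:param}
L=\Big\lceil C_0\log\frac{md\log\Delta}{\delta}\Big\rceil,\qquad \rho=4dH,\qquad \kappa=\frac{8(\rho+H)}{\sqrt d},\qquad R=2(L\kappa+2\rho).
\end{equation}
Note that $m\rho\le2^{q/2}$ and $R=O\big((\sqrt d\,L+d)\log(md)\big)$.

\begin{definition}[random word of a curve]\label{def:word}
Draw a homogeneous Poisson process of centers in $\R^d$ with one expected center per ball of radius $\rho+H$. Independently give each center $z$ a uniform level in $\{1,\dots,q\}$ and a uniform label in $\{1,2\}^L$. Let
\[
\depth_z(p)=\max\Big\{0,\ \min\Big\{H,\ \rho-\|p-z\|,\ \min_{z'\ne z}\|p-z'\|-\rho\Big\}\Big\},
\]
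where $z'$ ranges over the other centers. For a curve $\tau$, let $W_\tau=3R\cdot w_{\tau/(3R)}$ and
\[ x_z(t)=\min\{\depth_z(\tau(t)),\,W_\tau(t)\}. \]
The marks of $\tau$ are the marks of all signals $x_z$, each taken at the level of $z$. They are disjoint, since a point has positive depth for at most one center. The word $\wa(\tau)$ consists of one block for each mark $V$, in temporal order. If the center of $V$ has label $(c_1,\dots,c_L)$, the block is $\mu(V)\cdot(3,c_1,\dots,c_L)$.
\end{definition}

\begin{lemma}\label{lem:cover}
Let $\tau$ have at most $m$ vertices and edges of length at most $120R\Delta$. With probability at least $1-\delta/3$, for every interval $[s,t]$ with $\beta_\tau([s,t])\ge7R$ there is a full mark of $\tau$ contained in $(s,t)$.
\end{lemma}

\begin{proposition}\label{prop:scale}
Let $\tau,\sigma$ have at most $m$ vertices and edges of length at most $120R\Delta$.
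\begin{enumerate}
\item[(a)] The word $\wa(\tau)$ has $O(md^{3/2}RL\log\Delta)$ entries.
\item[(b)] It always holds that $d_0(\wa(\tau),\wa(\sigma))\le12\,d_F(\tau,\sigma)$.
\item[(c)] If $d_F(\tau,\sigma)>29R$, while $\|\tau(0)-\sigma(0)\|\le R$ and $\|\tau(1)-\sigma(1)\|\le R$, then $d_0(\wa(\tau),\wa(\sigma))\ge1/4$ with probability at least $1-\delta$.
\end{enumerate}
\end{proposition}

Part (b) has no additive term, so the word for a large scale does not disturb small distances. We may therefore join the words for all scales.

\begin{theorem}\label{thm:dimd}
Let $L$ and $R$ be as in \eqref{eq:param}. There is a random map $\Phi$ from curves with at most $m$ vertices in the ball of radius $\Delta$ around the origin of $\R^d$ to time-series with $O(md^{3/2}RL\log^2\Delta)$ vertices, such that always
\[ d_F(\Phi(\tau),\Phi(\sigma))\le\ddF(\Phi(\tau),\Phi(\sigma))\le d_F(\tau,\sigma). \]
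For every pair with $d_F(\tau,\sigma)\ge1$, with probability at least $1-\delta$,
\[ d_F(\Phi(\tau),\Phi(\sigma))\ge d_F(\tau,\sigma)/(6000R). \]
\end{theorem}

An initial random projection removes the dependence on $d$ and gives our main result.

\begin{theorem}\label{thm:main}
Let $m,\Delta\ge2$, $\delta\in(0,1/2]$ and $\Lambda=\log(m\log(\Delta)/\delta)$. For every $d$ there is a random map $\Phi$ from curves with at most $m$ vertices in the ball of radius $\Delta$ around the origin of $\R^d$ to time-series with $O(m\Lambda^5\log^2\Delta)$ vertices with the following property. For every pair $\tau,\sigma$, with probability at least $1-\delta$,
\[
\frac{d_F(\tau,\sigma)}{O(\Lambda^{5/2})}\le d_F(\Phi(\tau),\Phi(\sigma))\le\ddF(\Phi(\tau),\Phi(\sigma))\le d_F(\tau,\sigma),
\]
where the first inequality is asserted if $d_F(\tau,\sigma)\ge1$. All hidden constants are absolute.
\end{theorem}

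The threshold $1$ only fixes the unit of length: $\Delta$ is the ratio of the radius of the data to the smallest distance of interest. Replacing $\delta$ by $\delta/n^2$ covers all pairs among $n$ curves. If their nonzero distances are at least $1$, the cost of every solution to the discrete $k$-median problem of \cite{MMR19} is then preserved up to the same distortion.

The map of Theorem~\ref{thm:dimd} never expands a distance. Independent copies can thus be joined without increasing the distortion, until no pair of curves fails.

\begin{corollary}\label{cor:all}
Fix $d$. For all integers $m,G\ge2$, the space of all curves with at most $m$ vertices from $\{-G,\dots,G\}^d$ embeds into time-series with $m^2\polylog(mG)$ vertices with distortion $O(\log m\cdot\log(m\log G))$. The time-series may be compared by $d_F$ or by $\ddF$.
\end{corollary}

\section{Accurate Embeddings at a Fixed Scale}\label{sec:accurate}

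We now ask for an arbitrarily small error and allow polynomial size. A single point is easily written as a block of spikes, one per coordinate. But one block is far from two copies of itself, whereas a point has distance zero from two copies of itself. We resolve this by accompanying each block with many lowered copies, whose heights follow the ticks of a ruler.

\begin{definition}[ruler]
For integers $M\ge1$ and $K\ge2$, let $Q_0$ be the empty string and $Q_i=(Q_{i-1}\,i)^M\,Q_{i-1}$, where products denote concatenation. The ruler is the string $Q=Q_{K-1}\,K$ over $\{1,\dots,K\}$. Its length is $(M+1)^{K-1}$.
\end{definition}

\begin{lemma}\label{lem:ruler}
For every $1\le k\le M$ there is an alignment of $Q$ and $Q^k$ in which paired symbols differ by at most one and every unpaired symbol equals $1$.
\end{lemma}

\begin{definition}[ruler word]
Let $\gamma=6/K$. The block of a point $y\in[-1,1]^D$ and a symbol $i$ is obtained from
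\[ (6,\ 4+y_1,\ 4-y_1,\ \dots,\ 4+y_D,\ 4-y_D) \]
by subtracting $(K-i)\gamma$ from every entry and replacing negative entries by zero. For a sequence $P$ of points, the word $\wb(P)$ lists, for each point $y$ of $P$ in turn and each symbol $i$ of $Q$ in turn, the block of $y$ and $i$.
\end{definition}

\begin{proposition}\label{prop:ruler}
Let $P,P'$ be non-empty sequences of at most $M$ points in $[-1,1]^D$, and let $\xi$ be their discrete Fr\'echet distance with respect to the $\ell_\infty$-norm. Then
\[ \min\{1,\xi\}\le d_F\big(S(\wb(P)),S(\wb(P'))\big)\le d_0(\wb(P),\wb(P'))\le\xi+\gamma. \]
\end{proposition}

It remains to pass from Euclidean space to the cube.

\begin{lemma}\label{lem:fold}
Let $\eps,\delta\in(0,1/2]$ and $N\ge2$. There is a random map $f\colon\R^d\to[-1,1]^D$ with $D=(N/\delta)^{O(1/\eps)}$ such that for any $N$ points, with probability at least $1-\delta$, all pairs $p,p'$ among them satisfy
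\[ (1-\eps)\min\{1,\|p-p'\|\}\le\|f(p)-f(p')\|_\infty\le\|p-p'\|. \]
\end{lemma}

\begin{theorem}\label{thm:accurate}
Let $r>0$, $\alpha\ge1$ and $\eps,\delta\in(0,1/2]$. For every $d$ there is a random map $\Psi$ from curves in $\R^d$ with at most $m$ vertices and edges of length at most $\alpha r$ to time-series with $(m\alpha/(\eps\delta))^{O(1/\eps)}$ vertices, such that for every pair $\tau,\sigma$, with probability at least $1-\delta$,
\[
\min\{r,d_F(\tau,\sigma)\}-\eps r\le d_F(\Psi(\tau),\Psi(\sigma))\le\ddF(\Psi(\tau),\Psi(\sigma))\le d_F(\tau,\sigma)+\eps r.
\]
\end{theorem}

In particular, distances in any prescribed range of constant ratio can be preserved up to a factor of $1\pm\eps$. Randomness enters only through Lemma~\ref{lem:fold}, and in low dimension it is not needed.

\begin{corollary}\label{cor:det}
For $\eps\in(0,1/2]$ there is a deterministic map from all curves with at most $m$ vertices in a given ball of diameter $1$ in $\R^d$ to time-series with $(1/\eps)^{O(d)}(m/\eps)^{O(1/\eps)}$ vertices that changes every Fr\'echet distance by at most $\eps$. The time-series may be compared by $d_F$ or by $\ddF$.
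\end{corollary}

The two embeddings have complementary strengths. We do not know whether polynomial size allows constant distortion at all scales simultaneously, or whether the dependence on $\alpha$ in Theorem~\ref{thm:accurate} can be made polylogarithmic.

\appendix
\section{Omitted proofs}\label{sec:proofs}

We will twice use the following consequence of order preservation.
\begin{itemize}
\item[$(*)$] If an alignment pairs position $i$ with position $i'$, and none of the next $k$ positions of either sequence is unpaired, then it pairs $i+j$ with $i'+j$ for all $1\le j\le k$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:words}]
(a) Parameterize the two spike trains as functions $f,g$ with $|f-g|<\eta$ everywhere. Let $E=\{t:\max\{f(t),g(t)\}>2\eta\}$. Both functions exceed $\eta$ on $E$. If $s,t\in E$ lie in the same spike of $f$, then $f>\eta$ between them. Hence $g>0$ between them, and they lie in the same spike of $g$. The converse holds by symmetry. Pairing two spikes whenever they share a time in $E$ therefore defines an alignment.

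A spike higher than $2\eta$ has its tip in $E$, so it is paired. In a pair, the higher tip exceeds $2\eta$ and thus lies in $E$. At that time the other function is in the partner spike and differs by less than $\eta$. So the two heights differ by less than $\eta$.

(b) The first inequality follows from (a), and the second holds for all curves. For the third, traverse paired spikes simultaneously, and traverse each unpaired spike while the other curve waits at a vertex of value $0$.

(c) Aligning the words separately and pairing the separators gives $d_0(\wa,\wb)\le\max_id_0(\wa_i,\wb_i)\le C$. An alignment of cost at most $C$ must pair every separator with a separator, hence the $i$-th with the $i$-th. It therefore restricts to an alignment of $\wa_i$ and $\wb_i$ for each $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:relevance}]
The bend is monotone under inclusion, continuous in the endpoints of $I$, at most the diameter of $\tau(I)$, and zero within an edge. Moving a point and the two ends of a segment by at most $\eta$ each changes their distance by at most $2\eta$. The choice $I=\{t\}$, $\ell=0$ and $k$ an integer nearest to $\tau_j(t)$ shows $w_\tau(t)\ge0$.

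(a) Let $I=[a,b]$ and $\beta=\beta_\tau(I)$. Let $\pi(t)$ be the point of the chord nearest to $\tau(t)$, and identify points of the chord with their distance from $\tau(a)$. The point $\tau(t)$ is within $\beta$ of $\pi(t)$. For $u\le t$, the point $\tau(u)$ is within $\beta$ of $\overline{\tau(a)\tau(t)}$, and this segment projects into $[0,\pi(t)]$. As the projection is $1$-Lipschitz, $\pi(u)\le\pi(t)+\beta$. The function $t\mapsto\max_{a\le u\le t}\pi(u)$ thus traverses the chord continuously and monotonically while staying within $2\beta$ of $\tau(t)$.

(b) For fixed $I,j,\ell,k$, the five terms in Definition~\ref{def:relevance} change by at most $0,2\eta,\eta,\eta,4\eta$.

(c) Given $I,j,\ell,k$ for $t$, extend $I$ just enough to contain $t'$. The bend does not decrease, and the third and fourth terms decrease by at most $\eta$. In the fifth term, the bracket grows by at most $2\eta$ for $s\in I$ and is at most $2\eta$ for the new values of $s$. The old maximum was non-negative, as $s=t$ shows. So this term decreases by at most $2\eta$.

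(d) Shrink $I$ until $\beta_\tau(I)=1$. Choose $j$ such that $|p_j-p'_j|\ge\|p-p'\|/\sqrt d$ for all $p,p'$ on the chord. Every point of $\tau(I)$ is within distance $1$ of the chord. Hence the bracket in the fifth term is at most $2/\sqrt d+2\le4$ for all $s,t\in I$.

Write $\tau_j(I)=[y_0,y_1]$. Let $k$ be an integer in $[y_0-1,y_1+1]$ that is divisible by the highest power of two, where $0$ is divisible by all powers. If $k=0$, the fourth term is at least $1$ for large $\ell$. Otherwise let $2^\ell$ be that highest power. The numbers $k\pm2^\ell$ are divisible by $2^{\ell+1}$, so they lie outside $[y_0-1,y_1+1]$, and again the fourth term is at least $1$. Finally, some $t\in I$ satisfies $|\tau_j(t)-k|\le1$. For this $t$, all five terms are at least $1$.

(e) Let $t$ belong to an edge $e$, and let $I,j,\ell,k$ make all five terms positive. Since $\beta_\tau(I)>0$, the interval $I$ extends beyond $e$, so it contains the time of an endpoint $v$ of $e$. The times with $\|v-\tau(t)\|\le10\sqrt d$ account for two intervals per edge. For all other times, the fifth term gives
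\[ |v_j-\tau_j(t)|>\frac{\|v-\tau(t)\|}{\sqrt d}-5\ge\frac{\|v-\tau(t)\|}{2\sqrt d}. \]
The part of $e$ on which $|\tau_j-k|<2$ then has length at most $8\sqrt d$, and it contains $t$.

It remains to count the possible $k$ for given $v$ and $j$. The third and fourth terms imply $|v_j-k|<\min\{\Delta+2,2^\ell\}$. With $\ell'=\min\{\ell,\lceil\log(\Delta+2)\rceil\}$, the number $k$ is therefore a multiple of $2^{\ell'}$ at distance less than $2^{\ell'}$ from $v_j$. There are at most two such multiples for each of the $O(\log\Delta)$ values of $\ell'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
By definition, $|\mu_x-\mu_{x'}|\le\eta$ pointwise. Let $E=\{t:\max\{\mu_x(t),\mu_{x'}(t)\}>\eta\}$. On $E$ both $\mu_x$ and $\mu_{x'}$ are positive. So at every time in $E$ both signals exceed $\theta^+$, and this time lies in a mark of each.

Take $s,t\in E$ and assume by symmetry that $\mu_x(t)>\eta$. Since $\theta^+-x(s)<0$, we have $|\underline x(s,t)-\theta^-|>\eta$. Hence $\underline x(s,t)$ and $\underline{x'}(s,t)$ lie strictly on the same side of $\theta^-$. In other words, $s$ and $t$ lie in the same mark of $x$ if and only if they lie in the same mark of $x'$.

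Pair two marks if they share a time in $E$. This is a partial bijection, paired marks $V,V'$ satisfy $V\cap E=V'\cap E$, and every mark of weight larger than $\eta$ is paired. If $\mu(V)>\eta$, then every $t\in V$ with $\mu_x(t)>\eta$ lies in $V'$, which gives $\mu(V')\ge\mu(V)-\eta$. If $\mu(V)\le\eta$, this inequality is trivial. The reverse inequality is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:full}]
The set $V_{q+1}=U$ is a $(q+1)$-peak, and every $(j+1)$-peak contains a $j$-peak. For $j=q,\dots,1$, let $V_j$ be a $j$-peak inside $V_{j+1}$ that contains the fewest $1$-peaks. Whenever $V_{j+1}$ contains more than one $j$-peak, $V_j$ contains at most half as many $1$-peaks as $V_{j+1}$. This can happen for at most $q/2$ values of $j$.

Consider any other level $j$. Choose $t\in V_{j+1}$ with $x(t)\ge A+2j+2=\theta^++1$. For every $s$, one of the following holds.
\begin{itemize}
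\item $x(s)\le\theta^+-1$.
\item $s\notin V_{j+1}$. Then $\underline x(s,t)\le A-2j-2=\theta^--1$.
\item $s\in V_{j+1}$ and $x(s)>\theta^+-1=A+2j$. Then $s$ and $t$ both lie in $j$-peaks inside $V_{j+1}$, and hence both in $V_j$. So $\underline x(s,t)>A-2j=\theta^-+1$.
\end{itemize}
In each case the inner maximum in Definition~\ref{def:marks} is at least $1$. Thus $\mu_x(t)=1$. The mark containing $t$ is full, and it lies in $U$ because $\theta^->0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Each function $\depth_z$ is $1$-Lipschitz. By Lemma~\ref{lem:relevance}(c), each $x_z$ is therefore $2$-Lipschitz with respect to arc length along $\tau$. A $1$-peak other than $[0,1]$ thus has arc length at least $2$. On a component of $\{x_z>0\}$ the curve stays in a ball of radius $\rho$, so the component has arc length at most $2m\rho$. It contains at most $m\rho\le2^{q/2}$ many $1$-peaks, and Lemma~\ref{lem:full} applies to it whenever $x_z$ reaches $H$ there.

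\emph{Anchors.} Apply Lemma~\ref{lem:relevance}(e) to $\tau/(3R)$, whose edges have length at most $40\Delta$. We obtain a deterministic set of $O(md^{3/2}\log\Delta)$ times, called anchors, such that every $t$ with $W_\tau(t)>0$ is within arc length $R/4$ of an anchor. For an anchor $a$ and $1\le i\le L$, let $t_i$ be the first time after $a$ with $\|\tau(t_i)-\tau(a)\|=i\kappa$. Call $a$ \emph{active} if all $t_i$ exist and satisfy $W_\tau(t_i)\ge H$. This does not depend on the random choices. An active anchor \emph{succeeds} if, for some $i$ and some center $z$, the time $t_i$ lies in a component of $\{x_z>0\}$ that contains a full mark.

\emph{An active anchor fails with probability at most $e^{-L/13}$.} Let $p_i=\tau(t_i)$, let $B_i$ be the ball of radius $\rho+H$ around $p_i$, and let $\nu$ be the intensity measure of the process, so $\nu(B_i)=1$. We have $\|p_i-p_{i+k}\|\ge k\kappa$. If $B_i\cap B_{i+k}$ is non-empty, it lies in a ball of squared radius $(\rho+H)^2-k^2\kappa^2/4$ around the midpoint of $p_i$ and $p_{i+k}$. Hence
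\begin{equation}\label{eq:overlap}
\nu(B_i\cap B_{i+k})\le\exp\Big(-\frac{dk^2\kappa^2}{8(\rho+H)^2}\Big)=e^{-8k^2}.
\end{equation}
Let $N(y)$ be the number of balls $B_i$ that contain the point $y$, and call $B_i\cap\{N=1\}$ the private part of $B_i$. By \eqref{eq:overlap}, the rest of $B_i$ has measure less than $0.001$. The ball of radius $\rho-H$ around $p_i$ has measure $(1-\frac{2}{4d+1})^d\ge\frac12$.

Let $X$ count the indices $i$ for which the private part of $B_i$ contains exactly one center and this center is within $\rho-H$ of $p_i$. These $L$ events are independent, and each has probability at least $0.499/e>1/6$. So $\mathbb E[2^{-X}]\le e^{-L/12}$. Let $Y$ be the sum of $N(z)$ over all centers with $N(z)\ge2$. It is independent of $X$. A point whose first and last balls are $B_i$ and $B_{i+k}$ has $N\le k+1$. The exponential formula for Poisson processes and \eqref{eq:overlap} give
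\[
\mathbb E[2^Y]=\exp\Big(\int_{\{N\ge2\}}(2^N-1)\,d\nu\Big)\le\exp\Big(L\sum_{k\ge1}2^{k+1}e^{-8k^2}\Big)\le e^{0.002L}.
\]
For at least $X-Y$ indices $i$, the whole ball $B_i$ contains exactly one center $z_i$, which is private and within $\rho-H$ of $p_i$. These centers are distinct and satisfy $x_{z_i}(t_i)=H$. The signals depend only on the positions of the centers. Conditioned on the positions, the levels are independent, and by Lemma~\ref{lem:full} each $z_i$ makes the anchor succeed with probability at least $1/2$. The failure probability is therefore at most
\[ \mathbb E[2^{Y-X}]\le e^{0.002L-L/12}\le e^{-L/13}. \]
For large $C_0$, all active anchors succeed with probability at least $1-\delta/3$. Assume from now on that they do.

\emph{Intervals of large bend.} Let $\beta_\tau(I)\ge7R$. Take the shortest prefix and the shortest suffix of $I$ whose images have diameter $2R$. They are disjoint, since otherwise $\tau(I)$ would have diameter at most $4R$. Let $I_0$ be the closed interval between them. Moving a time of $I$ to the nearest time of $I_0$ moves its image by at most $2R$, so $\beta_\tau(I_0)\ge3R$. By Lemma~\ref{lem:relevance}(d) there is a $t\in I_0$ with $W_\tau(t)=3R$.

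Let $J$ be the component of $\{s:\|\tau(s)-\tau(t)\|<R\}$ that contains $t$. Both the prefix and the suffix contain a time whose image is at distance at least $R$ from $\tau(t)$. So $J$ lies strictly between the endpoints of $I$. By Lemma~\ref{lem:relevance}(c) we have $W_\tau\ge R\ge H$ on $J$.

Let $a\in J$ be an anchor within arc length $R/4$ of $t$. When the curve leaves $J$, it is at distance at least $3R/4\ge L\kappa$ from $\tau(a)$, so all $t_i$ exist. From $a$ to $t_L$ the curve stays within $R/4+L\kappa<R$ of $\tau(t)$. Hence all $t_i$ lie in $J$, and $a$ is active. Since $a$ succeeds, some $t_i$ lies in a component of some $\{x_z>0\}$ that contains a full mark. On this component the curve stays within $R/4+L\kappa+2\rho<R$ of $\tau(t)$. The component, and with it the mark, is thus contained in $J$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scale}]
(a) We have $\theta^+-\theta^-\ge6$, and the signals are $2$-Lipschitz in arc length. So every mark other than $[0,1]$ has arc length at least $3$. The marks are disjoint subsets of $\{W_\tau>0\}$. By Lemma~\ref{lem:relevance}(e), their number is at most some $M_0=O(md^{3/2}R\log\Delta)$. Each contributes $L+1$ entries.

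(b) Let $\eta>d_F(\tau,\sigma)$. Reparameterizing $\sigma$ does not change its word, so we may assume that $\|\tau(t)-\sigma(t)\|\le\eta$ for all $t$. By Lemma~\ref{lem:relevance}(b), for every center the signals of the two curves differ by at most $4\eta$. Apply Lemma~\ref{lem:stable} to each center. The marks of one curve are disjoint intervals, and paired marks intersect, so the union of these pairings preserves the temporal order. Paired marks have the same label, and block entries are at most three times the weight. Pairing their blocks entry by entry gives $d_0(\wa(\tau),\wa(\sigma))\le12\eta$.

(c) The marks do not depend on the labels, and at most $2M_0$ centers carry a mark of $\tau$ or $\sigma$. Two of these centers have the same label with probability at most $2M_0^2\,2^{-L}$. This is at most $\delta/3$ for large $C_0$, because $\log M_0=O(\log(md\log\Delta)+\log L)$. So with probability at least $1-\delta$ these labels are distinct and the conclusion of Lemma~\ref{lem:cover} holds for both curves. Assume this, and suppose that the two words have an alignment of cost less than $1/4$. We show that $d_F(\tau,\sigma)\le29R$.

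Consider a full mark of either curve, with block $(3,c_1,\dots,c_L)$. Its first entry is paired with an entry larger than $11/4$. This can only be the first entry of a block $\mu'\cdot(3,c'_1,\dots,c'_L)$ with $\mu'>11/12$. All entries of the two blocks exceed $1/4$, so none is unpaired. By $(*)$ they are paired in order, and
\[ |c_i-c'_i|\le|c_i-\mu'c'_i|+2(1-\mu')<\tfrac14+\tfrac16. \]
The labels agree, so the two marks have the same center.

We have obtained an order-preserving pairing of marks with equal centers that includes all full marks of both curves. Cut each curve at one time in each of its paired marks. Corresponding cut points lie in a common ball of radius $\rho$, so their distance is at most $2\rho\le R$. The same bound holds for the endpoints of the curves by assumption. Every full mark contains a cut, so none lies strictly inside a piece. Hence every piece has bend less than $7R$, and by Lemma~\ref{lem:relevance}(a) it is within $14R$ of its chord. Corresponding chords are within $R$ of each other. Therefore $d_F(\tau,\sigma)\le14R+R+14R$, a contradiction.
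\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dimd}]
For $0\le i\le\lceil\log(2\Delta)\rceil$ let $r_i=2^i/(58R)$. The edges of $\tau/r_i$ have length at most $116R\Delta$, so Proposition~\ref{prop:scale} applies. Form the words $r_i\cdot\wa(\tau/r_i)$ for all $i$, and the $2d$ one-entry words $(\Delta+\tau_j(0))$ and $(\Delta+\tau_j(1))$. All entries lie in $[0,2\Delta]$. Let $\wa^*(\tau)$ be their join with $C=2\Delta$, and set $\Phi(\tau)=S(\wa^*(\tau)/12)$.

The size bound follows from Proposition~\ref{prop:scale}(a). For one-entry words, $d_0$ is the absolute difference. The upper bound on the distance thus follows from Proposition~\ref{prop:scale}(b) and Lemma~\ref{lem:words}(b,c).

Now let $1\le d_F(\tau,\sigma)\le2\Delta$, and choose $i$ with $29Rr_i<d_F(\tau,\sigma)\le58Rr_i$. If the first or the last points of the curves are more than $Rr_i$ apart, some pair of one-entry words has distance at least $Rr_i/\sqrt d\ge r_i$. Otherwise, by Proposition~\ref{prop:scale}(c), the words for scale $r_i$ have distance at least $r_i/4$ with probability at least $1-\delta$. In both cases Lemma~\ref{lem:words} yields
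\[ d_F(\Phi(\tau),\Phi(\sigma))\ge\frac{d_0(\wa^*(\tau),\wa^*(\sigma))}{24}\ge\frac{r_i}{96}\ge\frac{d_F(\tau,\sigma)}{5568R}.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the following result \cite{PR23}, in the form of \cite[Proposition~4]{ELM26}. For any $n$ curves with at most $m$ vertices, a rescaled Gaussian map to $O(\eps^{-2}\log(nm/\delta))$ dimensions preserves all their pairwise Fr\'echet distances up to a factor of $1\pm\eps$, with probability at least $1-\delta$.

Take $n=3$, $\eps=1/2$ and failure probability $\delta/2$, and multiply the map by $2$. Its target dimension is $d'=O(\Lambda)$. With probability at least $1-\delta/2$, the distances among $\tau$, $\sigma$ and the constant curve at the origin grow by factors in $[1,3]$. In particular, both images lie in the ball of radius $3\Delta$.

Compose this map with the one from Theorem~\ref{thm:dimd} for dimension $d'$, radius $3\Delta$ and failure probability $\delta/2$, and divide the result by $3$. A curve whose projection leaves the ball is mapped to the constant $0$. Here $L=O(\Lambda)$ and $R=O(\Lambda^{5/2})$, which gives the stated distortion and size.
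\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
By \cite{AG95}, the Fr\'echet distance equals the distance from a vertex of one curve to a point of the other, where this point is a vertex, the orthogonal projection of a vertex to an edge, or the crossing of an edge with the bisector of two vertices. For vertices in $\{-G,\dots,G\}^d$, such a point has rational coordinates with a common denominator of at most $8dG^2$. After scaling by $8dG^2$, all nonzero distances are thus at least $1$, and the curves lie in the ball of radius $\Delta=8d^{3/2}G^3$.

Up to repeated vertices there are at most $(2G+1)^{md}$ curves. Take $k=\lceil2md\log(2G+1)\rceil+1$ independent copies of the word $\wa^*$ from the proof of Theorem~\ref{thm:dimd}, with $\delta=1/2$. The lower bound fails for a given pair in all copies with probability at most $2^{-k}$. By the union bound, there is an outcome in which every pair at nonzero distance succeeds in some copy. Join the $k$ words with $C=6\Delta$, divide by $12$ and take the spike train. By Lemma~\ref{lem:words} the distortion is $O(R)=O(\log m\cdot\log(m\log G))$. The size is $O(kmRL\log^2G)$.
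\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ruler}]
Both strings have the following property for every $i\le K$. If we cut after each symbol that is at least $i$, every piece consists of $Q_{i-1}$ followed by that symbol. This is clear for $i=K$, and follows for smaller $i$ from the recursion.

Begin by pairing the two last symbols. For $i=K,K-1,\dots,2$ we run one round, before which the following invariant holds: all symbols larger than $i$ are paired, and all paired symbols are at least $i$.

The paired symbols divide the two strings into corresponding gaps, one in front of each paired symbol. By the invariant, two corresponding gaps have the form
\[ (Q_{i-1}\,i)^{a}\,Q_{i-1}\qquad\text{and}\qquad Q_{i-1}\,(i\,Q_{i-1})^{a'} \]
with $a,a'\ge0$. Moreover $a,a'\le M$. For $i=K$ this holds because $k\le M$, and for $i<K$ because each gap lies inside a copy of $Q_i$.

Every copy of $Q_{i-1}$ contains the symbol $i-1$ exactly $M$ times. Pair the $a$ symbols $i$ of the first gap, in order, with symbols $i-1$ in the initial $Q_{i-1}$ of the second gap. Pair the $a'$ symbols $i$ of the second gap, in order, with symbols $i-1$ in the final $Q_{i-1}$ of the first gap. In both strings the pairs of the first kind precede those of the second kind, so order is preserved. The invariant now holds for $i-1$. After the last round, only symbols $1$ are unpaired.
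\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ruler}]
The middle inequality is Lemma~\ref{lem:words}(b).

For the upper bound, take an optimal traversal with the fewest pairs. A step that advances only one sequence is never adjacent to a step that advances only the other, since the pair between them could be dropped. So the traversal splits $P$ and $P'$ into consecutive groups, each of which matches one point to $k\le M$ consecutive points. In each group, pair the blocks according to Lemma~\ref{lem:ruler}. Paired blocks belong to points at distance at most $\xi$ and to symbols that differ by at most one. Their entries therefore differ by at most $\xi+\gamma$. An unpaired block has symbol $1$, so its entries are at most $6-(K-1)\gamma=\gamma$.

For the lower bound, suppose that the spike trains have Fr\'echet distance less than some $\eta\le1$, and take the alignment from Lemma~\ref{lem:words}(a). Consider a block of either word with symbol $K$ and point $y$. Its first entry $6$ is paired with an entry larger than $5$. This must be the first entry of a block, say with point $y'$, that was lowered by some $c<1$. All entries of both blocks exceed $2\ge2\eta$, so none is unpaired. By $(*)$ they are paired in order. For every $j$ we obtain
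\[ |c+(y_j-y'_j)|<\eta\qquad\text{and}\qquad|c-(y_j-y'_j)|<\eta, \]
and hence $\|y-y'\|_\infty<\eta$.

These pairs of blocks yield a sequence of pairs of points that is non-decreasing in both indices. Every point of $P$ and of $P'$ occurs in it, since each has a block with symbol $K$. After removing repetitions it is therefore a traversal, and $\xi<\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
Let $\tri(u)=\dist(u,4\Z)-1$. Let $g$ be a standard normal variable, and for a large constant $C_1$ put
\[ \lambda^2=\frac{C_1}{\eps}\ln\frac N\delta,\qquad \pi_0=\Pr[|g|\ge(1-\eps)\lambda],\qquad D=\Big\lceil\frac4{\pi_0}\ln\frac{N^2}\delta\Big\rceil. \]
Since $\pi_0\ge e^{-O(\lambda^2)}$, we have $D=(N/\delta)^{O(1/\eps)}$. Define $f_i(p)=\tri(\langle g_i,p\rangle/\lambda+\vartheta_i)$ for $1\le i\le D$, with independent standard Gaussian vectors $g_i$ and independent uniform shifts $\vartheta_i\in[0,4)$.

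Fix $p\ne p'$ and a coordinate $i$. Let $u=\langle g_i,p-p'\rangle/\lambda$ and $a=(1-\eps)\min\{1,\|p-p'\|\}$. Then $\Pr[|u|\ge a]\ge\pi_0$. The density of $|u|$ is decreasing, so with probability at least $\pi_0/2$ we have $|u|\in[a+4k,a+4k+2]$ for some integer $k\ge0$. In that case $c=\dist(u,4\Z)\ge a$.

Modulo $4$, the two arguments of $\tri$ are the ends of an arc of length $c$. Given $g_i$, the distance $h$ from the midpoint of this arc to $2\Z$ is uniform in $[0,1]$, and $|f_i(p)-f_i(p')|=\min\{c,2h\}$. Also $\Pr[2h\ge a]\ge1/2$. Each coordinate thus achieves the lower bound with probability at least $\pi_0/4$. The lower bound fails for some pair with probability at most $\frac12N^2e^{-D\pi_0/4}\le\delta/2$.

The function $\tri$ is $1$-Lipschitz, so a coordinate violates the upper bound with probability at most $\Pr[|g|>\lambda]$. Shifting the Gaussian density by $\eps\lambda$ shows that this is at most $e^{-\eps\lambda^2/2}\pi_0$. Summing over all pairs and coordinates gives at most
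\[ \tfrac12N^2\big(4\ln(N^2/\delta)+1\big)(\delta/N)^{C_1/2}\le\delta/2.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:accurate}]
Scale so that $r=1$. Subdivide every edge into pieces of length at most $\eps$. Each curve then has at most $M=O(m\alpha/\eps)$ vertices, and the discrete Fr\'echet distance of the subdivided curves lies in $[d_F(\tau,\sigma),\,d_F(\tau,\sigma)+\eps]$. Apply the map of Lemma~\ref{lem:fold} with $N=2M$ to the vertices, and call the resulting sequences $P_\tau$ and $P_\sigma$. With probability at least $1-\delta$, their discrete Fr\'echet distance $\xi$ in $\ell_\infty$ satisfies
\[ (1-\eps)\min\{1,d_F(\tau,\sigma)\}\le\xi\le d_F(\tau,\sigma)+\eps. \]
Let $K=\lceil6/\eps\rceil$ and $\Psi(\tau)=S(\wb(P_\tau))$. Proposition~\ref{prop:ruler} and Lemma~\ref{lem:words}(b) give the claimed inequalities with $2\eps$ in place of $\eps$, so it suffices to halve $\eps$ at the outset. The number of vertices is $O(D(M+1)^K)=(m\alpha/(\eps\delta))^{O(1/\eps)}$.
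\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:det}]
Center the ball at the origin. All edge lengths and all distances are at most $1$. Let $u_1,\dots,u_D$ be an $\eps$-net of the unit sphere with $D\le(3/\eps)^d$. The map $p\mapsto(\langle u_i,p\rangle)_{i\le D}$ sends the ball into $[-1,1]^D$ and satisfies the inequalities of Lemma~\ref{lem:fold} for all pairs of points. Use it in the preceding proof, with $r=\alpha=1$.
\end{proof}

\end{document}
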